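# Near-Optimal Intrusion Responses Against Dynamic Attackers Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study intrusion response as a zero-sum stopping game in which a hidden attacker changes the distribution of the defender's alerts. Existing analyses of such games rely on a very small state space. We show that the games can be solved approximately for arbitrary hidden dynamics and arbitrary private observations, provided that each player acts a bounded number of times and a conditional simulator is available. If the defender has one response, and delaying it never helps during an intrusion, we compute $\varepsilon$-equilibrium strategies in time polynomial in the horizon for every fixed $\varepsilon$. With arbitrary losses and any fixed number of responses that the attacker observes, the time is quasi-polynomial. Neither bound depends on the number of states or observations. Our algorithm samples the iterates of a self-play process exactly, without storing them. The bound on the number of actions matters: without it, approximating the value within a constant is NP-hard even when the defender acts only once.

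## I. Introduction

An automated defense must decide when the evidence justifies a disruptive action, and its opponent can adapt to whatever rule it uses. Hammar and Stadler [1] model this problem as a stopping game. The attacker chooses when to start and when to abort an intrusion, and the defender chooses when to respond. They derive threshold properties of best responses, build a self-play algorithm on them, and evaluate it on an emulated infrastructure.

Their analysis uses one bit of hidden state, alerts that are independent given this bit, and an attacker that controls only timing. Real intrusions pass through many hidden stages, offer a choice of techniques, and produce correlated alerts. The defender's belief is then high-dimensional, and a threshold no longer describes its strategy. General methods for stochastic games have guarantees that are exponential in the number of states or in the horizon [2], [3]. This raises a basic question about the approach of [1]: *does tractability come from the stopping formulation, or only from the small state space?*

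For a single decision maker, Chen and Goldberg [4] show that the stopping formulation suffices. Their method needs a fixed process to stop. Against a dynamic attacker there is no such process, because the opponent chooses the distribution of the alerts, using information that the defender lacks.

We show that the stopping formulation also helps against a dynamic attacker. The paper has three contributions. First, we give a polynomial-time approximation scheme for intrusion response games with one response, in which the attacker makes a fixed number of hidden moves with arbitrary effects. Second, we give a quasi-polynomial scheme for any fixed number of responses. Both schemes are independent of the state and observation spaces, and neither assumes that alerts are independent, ordered, or informative. To our knowledge, these are the first such guarantees for stopping games with asymmetric information. Third, we prove that the attacker's number of moves must be limited along with the defender's.

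## II. The Intrusion Response Use Case

A defender operates an infrastructure and receives a stream of measurements. It cannot see which components are compromised. It has a small number of costly responses, such as revoking credentials or closing the gateway.

The attacker has its own view of the infrastructure, which may include the defender's measurements. It also makes a small number of decisions, such as launching an exploit, switching to lateral movement, or withdrawing. It chooses both the time and the type of each one. Between decisions, the intrusion and the client workload evolve on their own, possibly in a complicated way.

We seek a defender strategy that is near-optimal against every attacker, including one that knows the strategy.

## III. Formalizing the Use Case as a Stopping Game

We consider a zero-sum game $\Gamma$ between a defender $\mathrm D$ and an attacker $\mathrm A$ with horizon $T\ge2$.

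**Dynamics.** At time $t$, chance draws a state $s_t$ and private observations $o^{\mathrm D}_t,o^{\mathrm A}_t$. Their distribution may depend on all earlier states, observations, and actions. The players then act simultaneously. The state and observation sets are finite but of arbitrary size. A complete sequence of $T$ steps is a *play*.

**Actions.** A player either continues ($\mathfrak C$) or takes one of at most $q$ stop actions. The defender may stop at most $L\ge1$ times and the attacker at most $M\ge1$ times. We call the defender's stops *responses* and put $m=\max(L,M)$.

**Strategies.** An information set $I$ of a player lists its observations up to the current time and its own earlier actions. A strategy assigns a distribution over the available actions to each information set. The *idle* strategy never stops. The *blind* strategy takes each stop action with probability $1/(2qT)$ as long as stops remain. Since $(1-1/(2T))^T\ge1/2$, the blind strategy gives every admissible action sequence probability at least $1/N$, where

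$$N=2(2qT)^m .$$

**Objective.** Each play has a loss $u\in[0,1]$, whose expectation is $J(\pi_{\mathrm D},\pi_{\mathrm A})$. The defender minimizes $J$ and the attacker maximizes it. The *exploitability* of a strategy pair is

$$\max_{\sigma}J(\pi_{\mathrm D},\sigma)-\min_{\pi}J(\pi,\pi_{\mathrm A}),$$

where both extrema range over all history-dependent strategies.

**Simulator.** We access $\Gamma$ through three operations:

1. Extend a history by one step, given the actions.
2. Evaluate the loss of a play.
3. Given an information set of positive probability, draw the history leading to it from its conditional distribution when the opponent is blind, or when it is idle.

This is the two-player counterpart of the conditional simulator in [4]. It never conditions on a learned strategy. Simulator calls, arithmetic operations, and biased coin flips each take unit time.

**Solving the game.** We say that $\Gamma$ is *solved to accuracy $\varepsilon$ in time $F$* if each player has a randomized online procedure that uses only its own observations, takes expected time at most $F$ per play against any opponent, and the pair has exploitability at most $\varepsilon$. There is no precomputation. Simulating $O(\varepsilon^{-2})$ plays then estimates the value of $\Gamma$ within $2\varepsilon$ with probability at least $2/3$.

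**Single-response games.** Here $L=1$ and the defender has one stop action, which ends the game. Formally, we let the play continue as if the defender had not stopped, so its action does not affect states or observations. The loss is $u_\tau(\omega)$, where $\omega$ is the play without the defender's actions and $\tau\in\{1,\dots,T+1\}$ is the response time. The value $T+1$ means "never". Let $\nu\in\{1,\dots,T+1\}$ be the time of the attacker's first stop. We require that delay does not help once the intrusion has begun:

$$u_t(\omega)\le u_{t+1}(\omega)\qquad\text{for }\nu(\omega)<t\le T. \tag{1}$$

The false-alarm losses $u_t$, $t\le\nu$, are unrestricted.

**Tabular one-sided games.** Here there are $n$ states, which record the numbers of stops left. The next state and alert are drawn from a given table that depends on the time, the current state, and the actions. The loss is a function of the last state. The attacker observes the states, the alerts, and the defender's past actions. Additive losses fit this form if a rounded running total is stored in the state, which multiplies $n$ by a polynomial in $T/\varepsilon$. Forward filtering and backward sampling implement the simulator in time polynomial in the size of the tables.

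**The game of Hammar and Stadler.** After truncating the horizon and rescaling the loss, the game in [1] is a one-sided game of this kind with $q=1$ and $M=2$. For $L=1$ it is also a single-response game. To check (1), let $W_t$ indicate that the intrusion is ongoing and not aborted at time $t$, with $W_{T+1}=0$. In the notation of [1], before rescaling and for $t>\nu$,

$$u_{t+1}-u_t=\gamma^{t-1}\big(|\mathrm R_{\rm int}|\,W_t+\mathrm R_{\rm st}(W_t-\gamma W_{t+1})\big)\ge0,$$

because $W_t$ is non-increasing after $\nu$. This computation does not involve the alert model or the internal dynamics of the intrusion.

## IV. Game-Theoretic Analysis and Our Self-Play Algorithm

### A. The Complexity of Finding Near-Optimal Strategies

**Theorem 1.** *Let $0<\varepsilon\le1/2$. The following bounds hold with absolute constants.*

*(A) Every single-response game can be solved to accuracy $\varepsilon$ in time*
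$$(2qT)^{O(M^3/\varepsilon^3)} .$$

*(B) Every game in which the attacker observes the defender's past actions can be solved to accuracy $\varepsilon$ in time*
$$\exp\Big(\big(m\ln(2qT)/\varepsilon\big)^{O(L)}\Big).$$
*For tabular one-sided games with $n$ states, time $\exp\big(\mathrm{poly}(m/\varepsilon)\ln^3(2nqT)\big)$ also suffices.*

*(C) Every game in which the actions affect only the loss, and not the states or observations, can be solved to accuracy $\varepsilon$ in time $(2qT)^{O(m^2/\varepsilon)}$.*

*Proof.* See the Appendix.

Part (A) is our main result. Part (B) needs no condition on the loss and allows responses to change the dynamics. Part (C) includes finite-horizon Dynkin games with arbitrary private information on both sides.

The next result shows that a stopping formulation for the defender alone is not enough.

**Theorem 2.** *(A) Estimating the value of single-response games with $q=1$ within $1/5$, with success probability $2/3$, requires $\Omega\big(\binom TM\big)$ simulator calls.*

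*(B) Approximating the value of tabular one-sided games with $L=q=1$ and $M=T$ within $1/50$ is NP-hard.*

*Proof.* See the Appendix.

### B. Sampling the Iterates of Self-Play

We run a multiplicative-weights update at every information set, as in [5], [6]. There are far too many information sets to store the iterates, so we only sample from them.

Algorithm 1 draws an action from iterate $k$. It uses a step size $\eta$ and a procedure $\mathrm{Rollout}_k(I,a)$, which simulates a play under iterate $k$ and returns a bit that scores the action $a$. All calls use fresh randomness. The rollouts for the three parts of Theorem 1 are specified in the Appendix.

> **Algorithm 1:** $\mathrm{Sample}(I,k)$
>
> 1. If $k=0$, return an action drawn from the blind strategy.
> 2. Set $a\leftarrow\mathrm{Sample}(I,k-1)$. With probability $1-\eta$, return $a$.
> 3. Set $a'\leftarrow\mathrm{Sample}(I,k-1)$. If $a'=a$, return $a$.
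> 4. With probability $\eta$, set $v\leftarrow\mathbf 1\{a'=\mathfrak C\}$. Otherwise set $v\leftarrow\mathrm{Rollout}_{k-1}(I,a')$.
> 5. Return $a'$ if $v=1$, and $a$ otherwise.

For fixed $m$ and $\varepsilon$, we need $O(\ln N)$ iterations. A rollout calls Sample about $T$ times, so a naive bound on the recursion is $T^{O(\ln N)}$. However, a new rollout is needed only if two draws disagree, which requires one of them to be a stop. Stops are rare along a play. As a result, the cost grows by only a constant factor per iteration.

### C. Learning When the Attacker Controls the Alerts

Local updates give low regret if the distribution of a player's information sets stays fixed across iterations. This fails for the defender, since each new attacker iterate can lead it to new alert sequences.

For Theorem 1.A we remove this difficulty with a *tripwire*, a randomized alarm that runs alongside the learned rule. At each time it samples an explanation of the alerts. The explanation is either "no attack" or a damaging attack by the current attacker iterate, with the latter down-weighted by a factor $\delta$. The tripwire fires if it draws an attack. In its ideal form it satisfies

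$$\text{expected damage that gets past the tripwire}=\tfrac1\delta\,\Pr(\text{the tripwire fires when there is no attack}).$$

The defender can therefore learn entirely under the attack-free distribution, which does not change. The tripwire also fires when its computation takes too long. By (1) this is harmless during an intrusion, and it is rare otherwise.

For Theorem 1.B we instead divide the information sets into layers and update later layers on faster time scales.

## V. Discussion of the Results

*(i)* Tractability at fixed accuracy does not depend on thresholds or on a scalar belief. A bounded number of decisions is enough, even when the attacker chooses among polynomially many techniques at each decision.

*(ii)* The simulator is a real assumption. It is available for tabular models, but conditional sampling can be hard for a general emulator. Theorem 1 shows that the strategic interaction adds no further dependence on the state space.

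*(iii)* The error is additive for a loss normalized to $[0,1]$, and the exponents are large. These are complexity results, and we make no claim about practical speed.

*(iv)* For two or more observed responses, our bounds are quasi-polynomial. We do not know whether polynomial time is possible there.

## VI. Related Work

### A. Games for Intrusion Response

Our model generalizes that of Hammar and Stadler [1]. Their later work scales to larger infrastructures by decomposing the game under structural assumptions [7]. Heuristic search value iteration solves general one-sided games, with a convergence argument that covers the belief simplex [2]. Recent simulation-based methods address large security games empirically [8]. In contrast, we prove worst-case bounds that do not involve the state space.

Detecting an adversarially timed change is also classical in statistics [9], [10]. The tripwire is a randomized relative of the likelihood-ratio alarms used there.

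### B. High-Dimensional Stopping and Planning

The closest result is that of Chen and Goldberg [4], who approximate single-agent optimal stopping with $e^{O(\varepsilon^{-2})}T^{O(1/\varepsilon)}$ conditional simulations. Recursive evaluation of gradient iterates appears in [11], [12] for single-agent problems whose information evolves independently of the decisions. Sparse sampling solves fully observed stochastic games independently of the state space, in time exponential in the horizon [3].

For Dynkin games with asymmetric information, a value exists in great generality [13], and a numerical scheme exists for finitely many scenarios [14]. Our results differ from these works by giving dimension-free time bounds for two players with private information, whose hidden actions change what the opponent observes.

### C. Learning Dynamics and Local Computation

We build on several known ideas. Regret is decomposed over decision points as in [5], [6], [15]. Algorithm 1 is an imitation rule of the kind that generates replicator dynamics [16], traced backward like an ancestral selection graph [17]. Performing cheap tests before expensive ones, as in Lemma 3, is used in local algorithms for matching [18]. Learning on multiple time scales appears in [19].

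## VII. Conclusion and Future Work

We have shown that intrusion response games with few decisions can be solved approximately at a cost independent of the state and observation spaces. The cost is polynomial in the horizon for single-response games and quasi-polynomial for any fixed number of observed responses. Two questions remain. The first is whether several observed responses can be handled in polynomial time. The second is whether $1/\varepsilon$ can be removed from the exponent in Theorem 1.A.

## Appendix: Proofs

### A. Preliminaries

The attacker's *payoff* is $u$ and the defender's is $1-u$. For a profile $\pi$, let $Q^\pi(I,a)$ be a player's expected payoff given $I$ if it plays $a$ and then follows $\pi$. Put $\Delta^\pi(I,a)=Q^\pi(I,a)-\sum_{a'}\pi(a'|I)Q^\pi(I,a')$.

By perfect recall, the conditional distribution of the history given $I$ does not depend on the player's own strategy. Telescoping therefore gives the performance difference identity [15]: the gain of player $i$ from switching to $\pi^*$ is

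$$\mathbb E_{\pi^*,\pi_{-i}}\sum_{t}\Delta^\pi(I_t,a_t). \tag{2}$$

For a random profile, a player's *regret* is its largest expected gain from switching to a fixed strategy. If each player privately draws a profile and follows its own component, the exploitability equals the sum of the two regrets. It thus suffices to bound regrets.

Given an accuracy parameter $\xi\in(0,1]$, we run Algorithm 1 with

$$\eta=\frac{\xi}{8m},\qquad K=\Big\lceil\frac{4\ln N}{\eta\xi}\Big\rceil,\qquad\text{so that}\quad \eta K\le\frac{5\ln N}{\xi}. \tag{3}$$

Let $p_k(\cdot|I)$ be the distribution of $\mathrm{Sample}(I,k)$ and let $h_k(I)=1-p_k(\mathfrak C|I)$. Let $Q_k(I,a)$ be the mean of $\mathrm{Rollout}_k(I,a)$, and put $\Delta_k(I,a)=Q_k(I,a)-\sum_{a'}p_k(a'|I)Q_k(I,a')$.

**Lemma 1.** *Let $(I_t,a_t)$ be the information sets and actions of one player along any play. For any rollout procedures and any set $\mathcal T$ of times,*
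$$\frac1K\sum_{k<K}\sum_{t\in\mathcal T}\Delta_k(I_t,a_t)\le\xi .$$

*Proof.* Fix $I$ and $k$. The bit $v$ for a challenger $a$ has mean $Q'(a)=(1-\eta)Q_k(a)+\eta\mathbf 1\{a=\mathfrak C\}$. Hence

$$p_{k+1}(a)=p_k(a)\big(1+\eta\Delta'(a)\big),\qquad \Delta'(a)=Q'(a)-\sum_{a'}p_k(a')Q'(a'). \tag{4}$$

For the continue action, $\Delta'=(1-\eta)\Delta_k+\eta h_k$ and $|\Delta'|\le h_k$. For a stop action, $\Delta'\ge(1-\eta)\Delta_k-\eta$ and $|\Delta'|\le1$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $h_k^2\le h_k$, we obtain

$$\ln\frac{p_{k+1}(a)}{p_k(a)}\ge\eta(1-\eta)\Delta_k(a)-2\eta^2\,\mathbf 1\{a\ne\mathfrak C\}.$$

Sum over $k<K$ and $t\in\mathcal T$. The left side is at most $-\sum_t\ln p_0(a_t|I_t)\le\ln N$, and at most $m$ of the actions are stops. The average in the lemma is therefore at most $2\ln N/(\eta K)+4\eta m\le\xi$. ∎

The *cost* of a call is the number of rollouts it starts, nested ones included. A rollout counts itself.

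A call $\mathrm{Sample}(I,k)$ has a recursion tree whose root has height $k$. Each node of positive height has two children with probability $\eta$ and one otherwise. This shape can be drawn in advance. A node's *label* is the action it returns. Given the shape from the root down to height $j$, the labels at height $j$ are independent with distribution $p_j(\cdot|I)$.

In the next two lemmas we assume that every call to $\mathrm{Rollout}_j$, $j<k$, has expected cost at most $c_j$.

**Lemma 2.** *The expected cost of $\mathrm{Sample}(I,k)$ is at most $h_k(I)Z_k$, where*
$$Z_k=2\eta\sum_{j<k}e^{3\eta(k-j)}c_j .$$
*Drawing a player's successive actions with $\mathrm{Sample}(\cdot,k)$ has expected cost at most $Z_k$ times the number of stops allowed to that player.*

*Proof.* The expected number of nodes of height $j+1$ with two children is $\eta(1+\eta)^{k-j-1}$. The children disagree with probability at most $2h_j(I)$. By (4), $h_j(I)\le(1-\eta)^{-(k-j)}h_k(I)$. Since $(1+\eta)/(1-\eta)\le e^{3\eta}$, the first claim follows. The second holds because $\mathbb E\sum_t h_k(I_t)$ is the expected number of stops drawn. ∎

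The next lemma concerns single-response games. For a play $\omega$, let $P(\omega)$ be the product of its chance probabilities. For an attacker strategy $\sigma$, let $\sigma(\omega)=\prod_t\sigma(a_t|I_t)$, where $(I_t,a_t)$ are the attacker's information sets and actions in $\omega$. Then $\omega$ has probability $P(\omega)\sigma(\omega)$. Write $\sigma_k$ for the attacker's iterate $p_k$.

**Lemma 3.** *There is a procedure $\mathrm{Check}(\omega,k)$ that accepts with probability $\sigma_k(\omega)$ and satisfies*
$$\sum_\omega P(\omega)\,\mathbb E[\text{cost of }\mathrm{Check}(\omega,k)]\le Y_k:=30m^2\eta\sum_{j<k}e^{8m\eta(k-j)}c_j .$$

The sum runs over all action sequences without weighting them by a strategy. The point is that the bound still has no factor $N$.

*Proof.* Draw the trees of $\mathrm{Sample}(I_t,k)$ for $t=1,\dots,T$. Label them together in order of increasing height. After labeling height $j$, reject if for some $t$ no node of height $j$ in tree $t$ has label $a_t$. Accept if no rejection occurs through height $k$. The label of a root appears at every lower height, so early rejection does not change the outcome. The acceptance probability is thus $\prod_tp_k(a_t|I_t)$.

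Fix $j<k$, and imagine all trees fully labeled. Put
$$g=(1-\eta)^{-(k-j)},\qquad g'=(1+1/m)g,\qquad h_t=h_j(I_t).$$
Let $E_t$ be the event that label $a_t$ occurs at height $j$ in tree $t$. Let $X_t$ count the nodes of height $j+1$ in that tree whose children disagree. Check makes at most $\sum_tX_t\prod_{t'}\mathbf 1_{E_{t'}}$ direct calls to $\mathrm{Rollout}_j$.

Suppose first that $a_t=\mathfrak C$. With probability $1/g$ the tree has a single node at height $j$. Hence
$$\Pr(E_t)\le w_t:=1-h_t/g' .$$
Since $w_t\ge1/(m+1)$, we also have
$$\mathbb E X_t\le2\eta g h_t\le2(m+1)\eta g h_tw_t .$$

Suppose next that $a_t$ is a stop. The expected number of nodes at height $j$ is at most $g$, so
$$\Pr(E_t)\le w_t:=g\,p_j(a_t|I_t).$$
Let $V$ be the number of nodes at height $j+1$. Each generation multiplies the second moment of the number of nodes by at most $(1+\eta)^2+\eta(1-\eta)=1+3\eta$. Thus $\mathbb EV^2\le g^3$. Given $V$, on average $\eta V$ of these nodes have two children, and there are at most $2V$ nodes at height $j$. Therefore
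$$\mathbb E[X_t\mathbf 1_{E_t}]\le2\eta\,\mathbb EV^2\,p_j(a_t|I_t)\le2\eta g^2w_t .$$

The trees are independent, so the expected number of direct calls to $\mathrm{Rollout}_j$ is at most

$$\Big(\prod_tw_t\Big)\Big(2m\eta g^2+2(m+1)\eta g\sum_th_t\Big). \tag{5}$$

Let $\tilde\sigma$ be the strategy obtained from $\sigma_j$ by dividing all stop probabilities by $g'$. Then $\prod_tw_t\le(gg')^m\tilde\sigma(\omega)\le e\,g^{2m}\tilde\sigma(\omega)$. Under $\tilde\sigma$, the expected number of stops is $\mathbb E\sum_th_t/g'\le m$, so $\mathbb E\sum_th_t\le(m+1)g$. Summing (5) against $P(\omega)$ gives at most

$$e\,g^{2m+2}\eta\big(2m+2(m+1)^2\big)\le30m^2\eta\,g^{4m}\le30m^2\eta\,e^{8m\eta(k-j)} .$$

Multiply by $c_j$ and sum over $j$. ∎

We use two further facts. First, for $a,b\ge0$,

$$c_k\le1+b\eta\sum_{j<k}e^{a\eta(k-j)}c_j\ \text{ for all }k\quad\Longrightarrow\quad c_k\le e^{(a+b)\eta k}. \tag{6}$$

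Indeed, induction gives $e^{-a\eta k}c_k\le(1+b\eta)^k$.

Second, cost controls time. In parts (A) and (C), a rollout draws at most $\mathrm{poly}(N/\xi)$ trees and takes at most $\mathrm{poly}(N/\xi)$ other steps, apart from its nested rollouts. The same holds for a player during an actual play. Each tree is freshly drawn and has expected size at most $(K+1)e^{\eta K}$. By (3), the expected time is at most $N^{O(1/\xi)}$ times one plus the expected cost.

### B. Proof of Theorem 1.A

Here $m=M$. Put $\delta=\varepsilon/6$ and $\xi=\delta^2$. Define the *damage* at time $t\le T$ by
$$d_t(\omega)=\mathbf 1\{t>\nu\}\,\big(u_{t+1}(\omega)-u_t(\omega)\big).$$
By (1), $d_t\ge0$ and $\sum_td_t\le1$. For every randomized stopping rule $\tau$ of the defender,

$$J(\tau,\sigma_k)=G_k(\tau)+H_k(\tau),\qquad G_k(\tau)=\mathbb E_{\sigma_k}u_{\tau\wedge(\nu+1)},\qquad H_k(\tau)=\mathbb E_{\sigma_k}\sum_{t<\tau}d_t. \tag{7}$$

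Before the defender stops, its information set $I$ at time $t$ is its sequence of alerts. Write $\omega\in I$ if $\omega$ begins with these alerts. Let $P_0$ and $P_{\rm b}$ be the distributions of plays under the idle attacker and under the blind attacker $\beta$, respectively. Put
$$\mu_k(I)=\sum_{\omega\in I}P(\omega)\sigma_k(\omega)d_t(\omega).$$

All procedures below are defined by induction on $k$. Those of stage $k$ start rollouts of earlier stages only. Define the numbers $c_k$ recursively by

$$c_k=1+(m+1)Z_k+B_k,\qquad B_k=2Y_k/\delta . \tag{8}$$

We assume inductively that $c_j$ bounds the expected cost of $\mathrm{Rollout}_j$ for $j<k$. Step 5 verifies this for $j=k$.

**Step 1: the tripwire.** A *trial* at $I$ proceeds as follows.

1. Draw a complete play $\omega$ from $P_{\rm b}(\cdot\,|\,I)$. Keep it with probability $1/(N\beta(\omega))$.
2. If it is kept and the attacker never stops in $\omega$, the outcome is *clear*.
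3. If it is kept and the attacker does stop, run $\mathrm{Check}(\omega,k)$ with probability $\delta d_t(\omega)$. If Check accepts, the outcome is *alarm*.

In all other cases the trial is inconclusive. Consequently,

$$\Pr(\text{clear})=\frac{P_0(I)}{NP_{\rm b}(I)},\qquad\Pr(\text{alarm})=\frac{\delta\mu_k(I)}{NP_{\rm b}(I)} . \tag{9}$$

The *ideal tripwire* repeats trials at each time until one is conclusive. Its firing time $\zeta_k^\circ$ is the first $t$ at which either $P_0(I_t)=0$ or the outcome is an alarm. It equals $T+1$ if there is no such $t$.

By (9), it fires at $I$ with conditional probability $z(I)=\delta\mu_k(I)/(P_0(I)+\delta\mu_k(I))$ if $P_0(I)>0$, and with probability $z(I)=1$ otherwise. In both cases
$$(1-z(I))\,\mu_k(I)=z(I)P_0(I)/\delta .$$
Let $\tau$ be any rule whose randomness is independent of the tripwire. Multiply this identity by $\Pr(\tau>t\,|\,I)\Pr(\zeta^\circ_k\ge t\,|\,I)$ and sum over $t$ and $I$. This gives

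$$H_k(\tau\wedge\zeta_k^\circ)=\frac1\delta\,P_0(\zeta_k^\circ<\tau). \tag{10}$$

Taking $\tau=T+1$ shows that $P_0(\zeta_k^\circ\le T)\le\delta$.

**Step 2: limiting the computation.** The *actual tripwire* runs the same trials, subject to two budgets for the whole play: at most $2NT/\delta^2$ trials and total cost at most $B_k$. If a budget would be exceeded, it abandons its computation and fires at once. Call its firing time $\zeta_k$.

Couple the two tripwires by using the same random choices. No trial is clear when $P_0(I)=0$, so $\zeta_k\le\zeta_k^\circ$ on every alert sequence.

By (9), the ideal tripwire makes at most $NP_{\rm b}(I)/P_0(I)$ trials at $I$ in expectation. Under $P_0$, its expected total number of trials is therefore at most $NT$. By Wald's identity, its expected cost at $I$ is at most

$$\frac{\delta}{P_0(I)}\sum_{\omega\in I}P(\omega)\,d_t(\omega)\,\mathbb E[\text{cost of }\mathrm{Check}(\omega,k)] .$$

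Average over $I$ under $P_0$ and sum over $t$. Since $\sum_td_t\le1$, Lemma 3 bounds the result by $\delta Y_k$. By Markov's inequality, each budget is exceeded with probability at most $\delta^2/2$. Hence

$$P_0(\zeta_k\ne\zeta_k^\circ)\le\delta^2,\qquad P_0(\zeta_k\le T)\le2\delta . \tag{11}$$

**Step 3: an objective under the attack-free distribution.** Given a play $\omega^0$ drawn from $P_0$, construct a play $\omega$ as follows. Run $\sigma_k$ along $\omega^0$ until it first stops, at time $\nu$. From that history and action, continue afresh using the simulator and $\sigma_k$. If $\sigma_k$ never stops, put $\omega=\omega^0$.

Then $\omega$ is distributed as a play under $\sigma_k$, and it has the same alerts as $\omega^0$ through time $\nu$. Thus $\tau\wedge(\nu+1)$ is the same whether $\tau$ is run on $\omega$ or on $\omega^0$. We may therefore evaluate $G_k(\tau)$ by running $\tau$ on $\omega^0$. In particular,
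$$G_k(\tau\wedge\zeta_k)\le G_k(\tau)+P_0(\zeta_k\le T).$$

Define the surrogate loss
$$S_k(\tau)=G_k(\tau)+\frac1\delta P_0(\zeta_k<\tau).$$
Since $d_t\ge0$ and $\zeta_k\le\zeta_k^\circ$, (10) gives
$$H_k(\tau\wedge\zeta_k)\le H_k(\tau\wedge\zeta_k^\circ)\le\frac1\delta P_0(\zeta_k<\tau).$$
Conversely, (10) and (11) give $\frac1\delta P_0(\zeta_k<\tau)\le H_k(\tau)+\delta$. Combining these bounds with (7) and (11), we obtain for every $\tau$

$$J(\tau\wedge\zeta_k,\sigma_k)\le S_k(\tau)+2\delta,\qquad S_k(\tau)\le J(\tau,\sigma_k)+\delta . \tag{12}$$

**Step 4: rollouts and regret.** Let $\tau_k$ be the time of the first stop returned by the defender's $\mathrm{Sample}(\cdot,k)$. The $k$th profile is $(\tau_k\wedge\zeta_k,\sigma_k)$, and $k$ is uniform on $\{0,\dots,K-1\}$. At each time the defender runs the tripwire first. It therefore calls Sample only where $P_0(I)>0$. Elsewhere we formally let its rollouts return $0$.

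The attacker's $\mathrm{Rollout}_k(I,a)$ draws a history given $I$, plays $a$, and continues with $\sigma_k$ to obtain $\omega$. It runs $\tau_k\wedge\zeta_k$ on the alerts of $\omega$ from time $1$. It returns $1$ with probability $u_{\tau_k\wedge\zeta_k}(\omega)$.

The mean of this bit is the attacker's action value against the $k$th defender. The distribution of $\omega$ under any fixed attacker strategy does not depend on $k$. By (2) and Lemma 1, the attacker's regret is at most $\delta^2$.

The defender's $\mathrm{Rollout}_k(I,a)$ at time $t$ draws $\omega^0$ from $P_0(\cdot\,|\,I)$ and constructs $\omega$ as in Step 3. If $a$ is the stop action, it sets $\tau=t$. Otherwise $\tau$ is the first stop of $\mathrm{Sample}(\cdot,k)$ along $\omega^0$ after time $t$. It runs $\zeta_k$ on $\omega^0$ from time $1$ and returns $1$ with probability

$$1-\tfrac12\big(\delta\,u_{\tau\wedge(\nu+1)}(\omega)+\mathbf 1\{\zeta_k<\tau\}\big).$$

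The mean of this bit is the action value of $\tau_k$ in a stopping problem with objective $1-\delta S_k/2$. The alerts in this problem have distribution $P_0$ for every $k$. By (2) and Lemma 1, every fixed rule $\tau^*$ satisfies
$$\frac1K\sum_{k<K}\big(S_k(\tau_k)-S_k(\tau^*)\big)\le\frac{2\xi}{\delta}=2\delta .$$
By (12), the defender's regret in $\Gamma$ is at most $5\delta$. The exploitability is therefore at most $5\delta+\delta^2\le\varepsilon$.

**Step 5: running time.** Each rollout draws at most one action sequence for each player and runs one tripwire. By Lemma 2, its expected cost is at most $1+(m+1)Z_k+B_k=c_k$. This completes the induction. The same bound holds for either player in an actual play.

By (8), the hypothesis of (6) holds with $a=8m$ and $b=64m^2/\delta$. Using (3), for $k\le K$,
$$c_k\le\exp(72m^2\eta K/\delta)\le N^{360m^2/\delta^3}.$$
The expected time is $N^{O(m^2/\delta^3)}=(2qT)^{O(M^3/\varepsilon^3)}$. ∎

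### C. Proof of Theorem 1.B

**The general bound.** Put $r=2L+2$ and $\xi=\delta=\varepsilon/(2r)$. Consider an information set before which the defender has stopped $j$ times. Assign it *layer* $2j+1$ if it belongs to the attacker and layer $2j+2$ if it belongs to the defender. This is well defined because the attacker observes the defender's actions. The layers have the following property.

(∗) On every history leading to an information set of layer $\ell$, the opponent played $\mathfrak C$ at all its earlier information sets of layer greater than $\ell$.

For the defender there are no such information sets. For the attacker they are the defender's information sets since its latest stop, or since the start if it has not stopped.

We define a profile $\pi_\kappa$ for each $\kappa\in\{0,\dots,K-1\}^r$ and draw $\kappa$ uniformly. Each prefix $(\kappa_1,\dots,\kappa_{\ell-1})$ has its own copy of Algorithm 1. In layer $\ell$, the profile $\pi_\kappa$ uses iterate $\kappa_\ell$ of that copy.

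Fix such a copy. Let $\sigma^-$ be the opponent strategy that follows $\pi_\kappa$ in layers below $\ell$ and is idle elsewhere. It depends only on the prefix. For a history $x$, let $\sigma^-(x)$ and $\beta(x)$ be the probabilities that $\sigma^-$ and the blind strategy assign to the opponent's actions in $x$.

The copy's $\mathrm{Rollout}_k(I,a)$ sets $\kappa_\ell=k$, draws the later digits uniformly, and does the following.

1. Make up to $n_0=\lceil TN/\delta\rceil$ trials. In each, draw a history $x$ given $I$ under the blind opponent and accept it with probability $\sigma^-(x)/(N\beta(x))$. By (∗), the factor $\sigma^-(x)$ is realized by calling Sample at the opponent's earlier information sets of layer below $\ell$ and requiring the recorded actions. If no trial accepts, return $0$.
2. For the first accepted history, call Sample at the opponent's earlier information sets of layer above $\ell$. Return $0$ unless all calls return $\mathfrak C$.
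3. Play $a$ and complete the play under $\pi_\kappa$. Return $1$ with probability equal to the player's payoff.

Let $P^-(I)$, $P_{\rm b}(I)$, and $P_\kappa(I)$ be the probabilities of $I$ against $\sigma^-$, the blind opponent, and $\pi_\kappa$, respectively, when the player takes the actions recorded in $I$. A trial accepts with probability $\alpha(I)=P^-(I)/(NP_{\rm b}(I))$. Step 1 therefore succeeds with probability $\theta(I)=1-(1-\alpha(I))^{n_0}$, which depends only on the prefix.

By (∗), step 2 then succeeds with probability $\rho_\kappa(I)=P_\kappa(I)/P^-(I)$. Given success, the history has its conditional distribution under $\pi_\kappa$. The player's own distribution at $I$ does not depend on the later digits. Hence

$$\Delta_k(I,a)=\theta(I)\;\mathbb E_{\kappa_{\ell+1},\dots,\kappa_r}\big[\rho_\kappa(I)\,\Delta^{\pi_\kappa}(I,a)\big], \tag{13}$$

where terms for unreachable information sets are read as $0$.

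Fix a deviation $\pi^*$ and a prefix. Averaged over the remaining digits, layer $\ell$ contributes to (2) the amount

$$\mathbb E_{\pi^*,\sigma^-}\sum_{t:\ I_t\text{ in layer }\ell}\mathbb E_{\kappa_\ell,\dots,\kappa_r}\big[\rho_\kappa(I_t)\,\Delta^{\pi_\kappa}(I_t,a_t)\big].$$

By (13) and Lemma 1, this is at most $\delta+\mathbb E_{\pi^*,\sigma^-}\sum_t(1-\theta(I_t))$, with the sum over the same times. Changing measure to the blind opponent and using $\alpha(1-\alpha)^{n_0}\le1/n_0$, we get

$$\mathbb E_{\pi^*,\sigma^-}\sum_t\big(1-\theta(I_t)\big)=\mathbb E_{\pi^*,\beta}\sum_tN\alpha(I_t)\big(1-\alpha(I_t)\big)^{n_0}\le\frac{TN}{n_0}\le\delta .$$

Each layer thus contributes at most $2\delta$ to its owner's regret. The exploitability is at most $2r\delta=\varepsilon$.

A rollout calls Sample at most $(n_0+3)T$ times. Each call has a tree with at most $2^{K}$ nodes and directly starts at most $2^K$ rollouts. These rollouts have lexicographically smaller indices $\kappa$, so the recursion has depth at most $K^r$. Since $\ln(n_0T)=O(K)$, the time is $\exp(O(K^{r+1}))$. Finally, $K=O(m^4\ln(2qT)/\varepsilon^2)$, which gives the first bound.

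**Tabular one-sided games.** Put $\xi=\delta=\varepsilon/(6L+2)$. Let $\Gamma(t,l,b)$ be the game that starts at time $t$, with $l$ responses left and a state drawn from $b$ that only the attacker observes. Its simulator is available from the tables. We construct a random profile for each such game, by induction on $l$, with two properties:

- (a) The attacker's regret is at most $(3l+1)\delta$ from every initial state, including states outside the support of $b$.
- (b) The defender's regret under $b$ is at most $(3l+1)\delta$.

Until the first response, use layers $1$ and $2$ as above, with $\kappa=(\kappa_1,\kappa_2)$. The attacker knows the history, so its rollouts omit step 1. Its contribution to (2) is then at most $\delta$ from every initial state, by Lemma 1. This settles $l=0$. The defender's rollouts return $0$ at information sets that are impossible under $b$.

Now let $l\ge1$. Suppose that the defender responds at time $t'<T$ and receives the next alert, reaching $I$. Let $b_I$ be the conditional distribution of $s_{t'+1}$ given $I$, under $b$ and the attacker's layer-1 iterate $\kappa_1$.

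Run $n_1=\lceil4nN/\delta^2\rceil$ rejection trials as in step 1. Let $\hat b$ be the empirical distribution of the accepted states, chosen arbitrarily if there are none. The profile continues with the random profile for $\Gamma(t'+1,l-1,\hat b)$. We regard these draws, made independently for each $I$, as part of the random profile. A play needs them for only one $I$, and each rollout makes them afresh.

For fixed $\kappa$, replace the continuation at $I$ and state $s$ by its expected loss $v_\kappa(I,s)$. This gives a two-layer game whose action values are the ones the rollouts evaluate. The argument above allows the loss to depend on $\kappa$. The regrets in this game are therefore at most $\delta$ for the attacker and $2\delta$ for the defender.

By the induction hypothesis, the attacker gains at most $(3l-2)\delta$ more by deviating in the continuation, whatever $s$ and $\hat b$ are. This proves (a).

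The defender gains at most $(3l-2)\delta+\mathbb E\|\hat b-b_I\|_1$ in the continuation. The number $X$ of accepted trials is binomial with parameters $n_1$ and $\alpha(I)$. An empirical distribution of $X\ge1$ samples has expected $\ell_1$ error at most $\sqrt{n/X}$. Hence

$$\mathbb E\big[\|\hat b-b_I\|_1\,\big|\,I\big]\le2\sqrt{n\,\mathbb E\tfrac1{X+1}}\le2\sqrt{\frac n{n_1\alpha(I)}} .$$

A play contains at most one such $I$. Changing measure to the blind attacker shows that, under any deviation of the defender, the expectation of $1/\alpha(I)$ on the event that such an $I$ is reached is at most $N$. By the Cauchy–Schwarz inequality, the average error is at most $2\sqrt{nN/n_1}\le\delta$. This proves (b). The exploitability for $l=L$ is at most $2(3L+1)\delta=\varepsilon$.

Let $F_l$ bound the time of one play with $l$ responses left. A rollout makes $\mathrm{poly}(nN/\delta)$ calls to Sample in the two current layers and runs one play of a continuation game. That game receives $\hat b$ explicitly and never calls the current layers. Thus, with $F_{-1}=0$,
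$$F_l\le\big(2^K\mathrm{poly}(nN/\delta)\big)^{K^2+1}(1+F_{l-1}).$$
It follows that $\ln F_L=O\big(LK^2(K+\ln n)\big)\le\mathrm{poly}(m/\varepsilon)\ln^3(2nqT)$. ∎

### D. Proof of Theorem 1.C

Put $\xi=\varepsilon/2$ and draw $k$ uniformly from $\{0,\dots,K-1\}$. For either player, $\mathrm{Rollout}_k(I,a)$ draws the entire sequence of states and observations given $I$. The player's actions are those in $I$, then $a$, and then draws from $\mathrm{Sample}(\cdot,k)$. The opponent's actions are drawn from $\mathrm{Sample}(\cdot,k)$ from time $1$ onward. The rollout returns $1$ with probability equal to the player's payoff.

Its mean is the action value under the $k$th profile. The distribution of a deviating player's information sets does not depend on $k$. By (2) and Lemma 1, each regret is at most $\xi$.

By Lemma 2, we may take $c_k=1+2mZ_k$. Then (6) and (3) give $c_k\le e^{7m\eta K}\le N^{35m/\xi}$ for $k\le K$. The expected time is $(2qT)^{O(m^2/\varepsilon)}$. ∎

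### E. Proof of Theorem 2

*(A)* Let the states and observations be trivial. For $t\le T$, put $u_t=\mathbf 1\{t\le\nu\}$. In the game $\Gamma_\emptyset$, put $u_{T+1}=0$. In the game $\Gamma_X$, for a set $X$ of $M$ times, let $u_{T+1}$ indicate that the attacker stops exactly at the times in $X$. All these games satisfy (1).

The value of $\Gamma_\emptyset$ is $0$. In $\Gamma_X$, the attacker secures $1/2$ by mixing equally between idling and playing $X$. The two simulators differ only when the loss of a play with stop set $X$ is evaluated. An algorithm that makes $c$ calls in expectation on $\Gamma_\emptyset$ encounters a uniformly random $X$ with probability at most $c/\binom TM$. To distinguish the games, this probability must be at least $1/3$.

*(B)* By Håstad's theorem [20], it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most $9/10$ of the clauses. Given a formula with $v$ variables, construct a game with $T=v+2$.

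Chance draws a uniform clause $i$, which the attacker sees. The attacker's action at time $t\le v$ sets variable $t$ and is shown to the defender in the next alert. The state records $i$ and whether it has been satisfied. At time $v+1$, chance draws an independent uniform clause $j$ and shows the defender $i$ and $j$ in random order. The defender guesses the position of $i$ by stopping or continuing.

The loss is $1$ if the defender stopped earlier, or if $i$ is satisfied and the guess is wrong. Otherwise it is $0$. This is a tabular one-sided game of polynomial size.

If the formula is satisfiable, the attacker plays a fixed satisfying assignment. The defender's observations are then independent of the position of $i$, so the value is at least $1/2$.

In the other case, the defender names the satisfied clause if exactly one of the two is satisfied, and otherwise guesses at random. It can lose only if $j$ is satisfied, and then with probability at most $1/2$. Since $j$ is independent of the assignment, the value is at most $9/20$. An estimate within $1/50$ distinguishes the two cases. ∎
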